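# ROC AND SHARP LOWER BOUNDS FOR THE COMBINATION OF INDEPENDENT TESTS

Claude

*Autonomous unpublished manuscript*

For finitely many tests that are independent under each of two simple hypotheses, we bound from below the area $A$ under the ROC curve of their likelihood ratio combination, using only the individual areas $A_i$. Put $d=\sqrt2\,\Phi^{-1}(A)$ and $d_i=\sqrt2\,\Phi^{-1}(A_i)$. The rule $d^2=\sum d_i^2$ is exact for Gaussian shifts. We prove that $d^2\ge(3/\pi)\sum d_i^2$ with no assumption on the distributions, and that $d^2\ge\sum d_i^2$ for Poisson data. Neither constant can be increased when the number of tests is unrestricted. The first bound follows from a stronger one, which is asymptotically exact for repeated logistic tests of any given area.

## 1. Introduction.

We ask how small the area under the ROC curve (AUC) of a combination of independent tests can be, when only the AUC of each test is known.

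By a *test* we mean a pair of probability densities $p$ (no tumor) and $q$ (tumor) with respect to a $\sigma$-finite measure $\nu$ on an arbitrary space. The ideal observer ranks the data by the likelihood ratio $q/p\in[0,\infty]$. If $X_0$ and $X_1$ are independent values of this ratio under $p$ and $q$, then the AUC is (Bamber [2])

$$A=P(X_0<X_1)+\tfrac12P(X_0=X_1).\tag{1}$$

No other statistic has a larger AUC, by the Neyman–Pearson lemma. We exclude perfect tests, so that $1/2\le A<1$. The area is commonly reported as a signal-to-noise ratio, the *detectability* $d=\sqrt2\,\Phi^{-1}(A)$, where $\Phi$ is the standard normal distribution function. The *Gaussian test*, $N(0,1)$ against $N(d,1)$, has detectability $d$.

Suppose that an experimenter has $n$ tests, perhaps different modalities or repeated exposures, with areas $A_i$ and detectabilities $d_i$. We call the tests *independent* if their data are independent under each hypothesis. Their *combination* is the test $\prod p_i$ against $\prod q_i$, with area $A$ and detectability $d$. The standard prediction of signal detection theory (Green and Swets [9]) is

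$$d^2=d_1^2+\cdots+d_n^2.\tag{2}$$

It is derived for Gaussian tests.

Clarkson, Denny and Shepp [5] warned that conclusions about the AUC may be due to a Gaussian assumption. They studied the relation of the AUC to means and variances. In their example unimodality guaranteed an area of $0.5$ where the Gaussian value exceeds $0.999$, and they called for a compromise. We show that, as a lower bound, (2) survives the removal of all distributional assumptions almost unchanged.

Define $\delta(1/2)=0$ and, for $1/2<A<1$,

$$\delta(A)=8\ln\frac{\sinh a}{a},\qquad\text{where } a>0 \text{ solves}\quad 2A-1=u(a):=\coth a-\frac{a}{\sinh^2a}.\tag{3}$$

The function $u$ increases from $0$ to $1$, so $\delta$ is well defined and increasing. Theorem 4 states that arbitrary independent tests satisfy

$$d^2\ \ge\ \sum_{i=1}^n\delta(A_i)\ \ge\ \frac3\pi\sum_{i=1}^n d_i^2 .\tag{4}$$

Moreover, $\delta$ is the largest function for which the first inequality holds for all $n$, and $3/\pi\cong0.955$ is the best constant at every value of $\sum d_i^2$. For example, for ten tests of area $0.65$ the rule (2) predicts $A\cong0.888$, and (4) guarantees $A>0.883$. In fact (2) never overstates the combined area by as much as $0.006$, because $\Phi(z)-\Phi(z\sqrt{3/\pi})\le\frac12\Phi'(1)\ln(\pi/3)$.

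In PET and SPECT the data are modeled as Poisson counts. For such data Theorem 11 gives

$$d^2\ \ge\ \sum_{i=1}^n d_i^2 ,\tag{5}$$

however low the counts. It also shows that multiplying the exposure by $s\ge1$ multiplies the detectability by at least $\sqrt s$.

The closest earlier results known to us compare $A$ with the Bhattacharyya coefficient $\rho=\int\sqrt{pq}\,d\nu$, which is multiplicative for independent tests:

$$\bigl(1-\sqrt{1-\rho^2}\bigr)^2\le 2(1-A)\le\rho^2 .$$

See Barrett, Abbey and Clarkson [3] and Shapiro [20], and for further bounds Clarkson [4] and Kang and Hajek [14]. The two displayed inequalities yield a bound for the combination. For weak tests, however, that bound exceeds $1/2$ only by a quantity of order $\sum d_i^2$, so it gives no positive constant in (4). Extremal problems of the same kind for mutual information are treated by Sutskover, Shamai and Ziv [21]. For recent mean–variance bounds in the line of [5] we mention [8] and [13].

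Section 2 treats a single test and gives the sharp upper bound on $\rho$ in terms of $A$. Section 3 proves (4), and Section 4 proves (5) by a different method.

## 2. The Bhattacharyya measure—bounds for a single test.

Given a test, put $x=\frac12\ln(q/p)$ on $\{pq>0\}$, and let $m$ be the image of $\sqrt{pq}\,d\nu$ under $x$. Then $m$ has mass $\rho$ and belongs to

$$\mathcal M=\Bigl\{m\ge0:\ \int e^{x}\,dm\le1,\ \int e^{-x}\,dm\le1\Bigr\}.$$

The measure of a combination is the convolution $m_1*\cdots*m_n$. Let $K(x)=e^{-|x|}$. From (1),

$$2(1-A)=\iint\min\{p(s)q(t),q(s)p(t)\}\,d\nu(s)\,d\nu(t)=\iint K(x-y)\,dm(x)\,dm(y)=:\mathcal E(m).\tag{6}$$

Let $\omega$ be the probability measure on $(0,\infty)$ with density $2/(\pi(1+\xi^2))$, and let $\hat m(\xi)=\int e^{i\xi x}dm$. Since $K(x)=\int\cos(\xi x)\,d\omega(\xi)$, we have

$$\mathcal E(m)=\int|\hat m|^2\,d\omega ,\tag{7}$$

which is a form of the AUC formula of [3]. In particular, $\mathcal E$ is a positive semidefinite quadratic form.

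For $v>0$ let $g_v$ be $e^{-v/2}$ times the law $N(0,v)$. This is the measure of the Gaussian test with $d^2=4v$. We have $g_v*g_{v'}=g_{v+v'}$ and

$$\mathcal E(g_v)=\int e^{-v(1+\xi^2)}d\omega(\xi)=G(v):=2\bigl(1-\Phi(\sqrt{2v})\bigr)=\int_v^\infty\frac{e^{-t}}{\sqrt{\pi t}}\,dt.\tag{8}$$

Thus every test satisfies $\mathcal E(m)=G(d^2/4)$.

The *logistic test* with parameter $a>0$ has $p(t)=\frac14\operatorname{sech}^2\frac{t+a}2$ and $q(t)=p(t-2a)$. Its area is $P(X\le Y+2a)$ for independent standard logistic $X$ and $Y$. Here $x(t)$ runs over $(-a,a)$ and $x'=2\sqrt{pq}\,\sinh a$. Hence its measure $\ell_a$ is the boxcar with density $1/(2\sinh a)$ on $[-a,a]$. For boxcars we shall use the identity

$$\frac12\int_{-t}^{t}K(x-y)\,dy=\cosh\bigl((|x|-t)_+\bigr)-e^{-t}\cosh x,\qquad t>0.\tag{9}$$

**LEMMA 1.** *Let $A$ and $a$ be related by (3). The logistic test with parameter $a$ has area $A$. If $m\in\mathcal M$ and $\mathcal E(m)\le2(1-A)$, then*

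$$m(\mathbb R)\le\ell_a(\mathbb R)=a/\sinh a=e^{-\delta(A)/8}.$$

PROOF. By (9), $K*\ell_a\ge(1-e^{-a}\cosh x)/\sinh a$, with equality on $[-a,a]$. Therefore

$$\mathcal E(\ell_a)=\frac{\ell_a(\mathbb R)-e^{-a}}{\sinh a}=1-u(a)=2(1-A).$$

Since $\int\cosh x\,dm\le1$, the Cauchy–Schwarz inequality gives

$$\frac{m(\mathbb R)-e^{-a}}{\sinh a}\le\int K*\ell_a\,dm\le\sqrt{\mathcal E(m)\mathcal E(\ell_a)}\le\mathcal E(\ell_a).\qquad\square$$

For weak signals Lemma 1 reduces to Plackett's bound [19] on the ratio of the mean difference to the standard deviation. The next lemma is the second inequality in (4). Its proof uses the fact that $3<\pi<3.15$.

**LEMMA 2.** *For $1/2\le A<1$, we have $\delta(A)\ge(6/\pi)\,\Phi^{-1}(A)^2$.*

PROOF. Put $\kappa=4(\pi-3)/3\in(0,1/5)$ and

$$b=\ln\frac{\sinh a}{a},\qquad s=a^2,\qquad y=\frac{a\coth a-1}{2},\qquad w=2y+4y^2.$$

Each of $b,s,y$ increases from $0$ to $\infty$ with $a$, and differentiation gives

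$$\frac{ds}{db}=\frac sy,\qquad\frac{dy}{db}=\frac{s-w}{4y}>0,\qquad\frac{du}{db}=\frac{2e^{-2b}}{a}.\tag{10}$$

We must show that $H_0=2\Phi(\sqrt{4\pi b/3})-1-u$ is nonnegative.

Say that a function has *type* $(+,-)$ if it is positive on an initial interval and nonpositive on the rest of its domain, which may be empty. If a function vanishes at $0$ and its derivative has this type, then so does the function.

On $0<y<1/\kappa$ let $F=w+4y(1-\kappa y)^2$ and $H_3=F-s$. By (10),

$$\frac{dH_3}{dy}+\frac{4w}{(F-w)(s-w)}H_3=\frac{dF}{dy}-\frac{4F}{F-w}=\frac{y\,C(\kappa y)}{(1-\kappa y)^2},$$

where

$$C(t)=4(1-5\kappa)(1+2t^2)-(16-46\kappa)t+12\kappa t^3 .$$

The polynomial $C$ is convex on $[0,1]$, with $C(0)>0$ and $C(1)=-4-2\kappa<0$. Hence the product of $H_3$ and a positive integrating factor first increases and then decreases. Also $s=6y+\frac{12}5y^2+O(y^3)$, so $H_3=\frac85(1-5\kappa)y^2+O(y^3)$ is positive near $0$. Thus $H_3$ has type $(+,-)$.

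The function $H_2=b-y/(1-\kappa y)$ vanishes at $0$ and satisfies

$$\frac{dH_2}{dy}=\frac{H_3}{(s-w)(1-\kappa y)^2},$$

so it has type $(+,-)$ on $0<y<1/\kappa$. The function $H_1=\ln(s/(6b))-\kappa b$ also vanishes at $0$. Its derivative $dH_1/db=1/y-1/b-\kappa$ has the sign of $H_2$ when $y<1/\kappa$ and is negative otherwise. So $H_1$ has type $(+,-)$ on $(0,\infty)$.

Finally, (10) gives $dH_0/db=(e^{H_1/2}-1)\,du/db$. Thus $H_0$ first increases and afterwards is nonincreasing. It tends to zero at both $0$ and $\infty$, so $H_0\ge0$. $\square$

## 3. Ibragimov's theorem—lower bounds for arbitrary independent tests.

We call a distribution *log-concave* if it has a log-concave density or is a point mass. We need the following consequence of Ibragimov's characterization of strong unimodality ([12]; see also [6], Chapter 1).

**THEOREM 3 (Ibragimov).** *The class of log-concave distributions on the line is closed under convolution and under weak limits.*

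We also recall that a log-concave distribution has a log-concave tail function, and that an even log-concave density is a mixture of centered boxcar densities. Log-concavity is not assumed in the next theorem. It will turn out to be a property of the extremal measures.

**THEOREM 4.** *For any $n$ independent tests with areas $A_i<1$, the detectability of the combination satisfies*

$$d^2\ge\sum_{i=1}^n\delta(A_i)\ge\frac3\pi\sum_{i=1}^nd_i^2 .$$

*The bounds are sharp in the following senses.*

(a) *For $n$ logistic tests with a common area $A_0\in(1/2,1)$, we have $d^2/n\to\delta(A_0)$ as $n\to\infty$.*

(b) *For each $c>0$, the infimum of $d^2$ over all $n$ and all independent tests with $\sum d_i^2=c$ equals $3c/\pi$.*

REMARK 5. The bounds remain true if $A_i\ge1/2$ is the area of any statistic computed from the $i$th data set, since that area is at most the ideal one. The sharp bound in the other direction is elementary. From $K(x+y)\ge K(x)K(y)$ and (6) we get $2(1-A)\ge\prod2(1-A_i)$, with equality when each $m_i$ is concentrated at one point.

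To prove the theorem we add a Gaussian test and show that

$$\mathcal E(g_v*m_1*\cdots*m_n)\le G\Bigl(v+\frac14\sum\delta(A_i)\Bigr)\tag{11}$$

whenever $v>0$, $1/2<A_i<1$ and

$$m_i\in\mathcal M_i:=\{m\in\mathcal M:\ \mathcal E(m)\le2(1-A_i)\}.$$

Each $\mathcal M_i$ is convex, bounded, tight and weakly closed, and the left side of (11) is weakly continuous. It therefore attains its maximum. The maximum is positive, as the logistic tests show.

**LEMMA 6.** *Let $(m_1,\dots,m_n)$ maximize the left side of (11). Then $m_i$ has density $\rho_if_i$, where $f_i$ is an even probability density that is positive and continuous on an interval $[-a_i,a_i]$ and zero elsewhere, and $\rho_i\int f_i(x)\cosh x\,dx=1$. For some $\lambda_i\in(0,1)$,*

$$\lambda_if_i=k_i*f_i\quad\text{on }[-a_i,a_i],\tag{12}$$

*where $k_i$ is the convolution of the $N(0,2v)$ density with all the $f_j*f_j$, $j\ne i$.*

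PROOF. No $m_j$ is zero. Fix $i$ and write $m=m_i$. Convolve $g_v$ with all the $m_j$, $j\neq i$, convolve the result with its reflection, and normalize to obtain a probability density $k$. This density is even, bounded, continuous and strictly positive, and it has a finite first moment. As a function of $m$, the objective is a positive multiple of $\int K*k*m\,dm$.

Differentiating along segments shows that $m$ maximizes the linear functional $m'\mapsto\int K*k*m\,dm'$ on $\mathcal M_i$. The three constraints defining $\mathcal M_i$ are convex and hold strictly at $m'=0$. By the Lagrange multiplier theorem for convex programs ([17], Section 8.3), there are $\lambda,\alpha,\beta\ge0$ such that $m$ maximizes

$$\int(K*k*m-\alpha e^x-\beta e^{-x})\,dm'-\frac\lambda2\,\mathcal E(m')$$

over all $m'\ge0$ with $\int\cosh x\,dm'<\infty$. A multiplier can be positive only if its constraint is an equality. Adding a point mass to $m$, and then varying the total mass of $m$ by a scalar factor, shows that the continuous function

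$$w=K*k*m-\lambda K*m-\alpha e^x-\beta e^{-x}$$

is nonpositive everywhere and vanishes on the support $J$ of $m$. In the sense of distributions,

$$w''=w-2k*m+2\lambda m.\tag{13}$$

*The support is an interval.* By (13), $w$ is strictly concave on each interval outside $J$. On a bounded gap of $J$ it would vanish at both ends and hence be positive inside, which is impossible.

*The support is bounded.* Suppose that $J$ has interior points. There (13) gives $\lambda m=k*m$, so $\lambda>0$. An atom of $m$ would make $w'$ jump upward at a maximum of $w$, so there are no atoms. Thus $\lambda m$ has density $I_J\,(k*m)$, and integration gives $\lambda\le1$. If $J\supset[c,\infty)$, then Jensen's inequality, which is strict because $k>0$, gives

$$\lambda\int(x-c)_+\,dm=\int(x-c)_+\,(k*m)(x)\,dx>\int(x-c)_+\,dm .$$

This contradicts $\lambda\le1$. A left half-line is excluded in the same way.

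*Both exponential constraints are equalities.* To the right of $J$ the function $w$ starts at zero and is nonpositive and strictly concave, so it tends to $-\infty$. This forces $\alpha>0$. Likewise $\beta>0$, and hence $\int e^{\pm x}dm=1$. If $J$ were a point, $m$ would be the unit mass at $0$, with $\mathcal E(m)=1>2(1-A_i)$. So $J$ is a nondegenerate compact interval. The normalized density $f$ of $m$ is positive and continuous on $J$ and satisfies $\lambda f=k*f$ there. Integration gives $\lambda<1$.

*The density is even.* Let $\tilde f$ be the reflection of $f$ about the midpoint of $J$, and put $c=\min_J f/\tilde f$. The function $f-c\tilde f\ge0$ satisfies the same equation as $f$ and vanishes at a point of $J$. Since $k>0$, it vanishes identically, so $f=\tilde f$. The equality $\int e^xdm=\int e^{-x}dm$ places the midpoint at $0$.

All this holds for every $i$, so $k=k_i$. $\square$

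Equation (12) says that each summand of a certain sum is distributed as the central part of the sum of the others. The next lemma is the main step. Although (11) is not a convex problem, its equations (12) are also the optimality conditions of a convex problem, and that problem has only one solution.

**LEMMA 7.** *Let $N,Y_1,\dots,Y_r$ be independent and symmetric, with $N$ nondegenerate normal. Put $R_j=N+\sum_{l\ne j}Y_l$. Suppose that each $Y_j$ has the conditional law of $R_j$ given $|R_j|\le a_j$, where $0<a_j<\infty$, and put $\lambda_j=P(|R_j|\le a_j)$. Then every $Y_j$ is log-concave, and $\sum_{j=1}^r\lambda_j^2\le2$.*

PROOF. Let $U_1,\dots,U_r$ be uniform on $(-1,1)$, independent of each other and of $N$. For a tuple $Q=(Q_1,\dots,Q_r)$ of odd nondecreasing integrable functions on $(-1,1)$, define

$$T_Q=\sum Q_j(U_j),\qquad S_Q=N+T_Q,\qquad L(Q)=E|S_Q|-\sum\lambda_jE[U_jQ_j(U_j)].$$

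Put $R_j^Q=S_Q-Q_j(U_j)$ and $H_j^Q(x)=E\operatorname{sgn}(x+R_j^Q)$. The function $H_j^Q$ is odd, continuous and strictly increasing onto $(-1,1)$. It equals $P(|R_j^Q|\le x)$ for $x>0$, and it is the derivative of $E|x+R_j^Q|$. Call $Q$ *balanced* if

$$H_j^Q(Q_j(t))=\lambda_jt\qquad\text{for every $j$ and almost every }t\in(-1,1).\tag{14}$$

Represent $Y_j$ as $Q_j^0(U_j)$. The hypothesis says that $Q^0$ is balanced.

If $Q^*$ is balanced and $\varepsilon=\operatorname{sgn}S_{Q^*}$, then $E[\varepsilon\mid U_j]=\lambda_jU_j$. Consequently, for every $Q$,

$$L(Q)-L(Q^*)=E\bigl[\,|S_Q|-\varepsilon S_Q\bigr]\ge0.\tag{15}$$

Equality requires $(N+T_Q)(N+T_{Q^*})\ge0$ almost surely. Since $N$ is independent of the $U_j$ and has a positive density, this forces $T_Q=T_{Q^*}$ almost surely. Conditioning on $U_j$ then gives $Q_j=Q_j^*$ almost everywhere. Thus there is at most one balanced tuple, and it suffices to find a log-concave one.

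Let $\mathcal C$ be the set of tuples for which every $Q_j(U_j)$ is log-concave. We claim that $L$ attains its minimum on $\mathcal C$. Use (15) with $Q^*=Q^0$, and put $c=\sum a_j$. On the event $-c-1<N<-c$ we have $\varepsilon=-1$, so

$$L(Q)-L(Q^0)\ge2P(-c-1<N<-c)\,E(T_Q-c-1)_+ .$$

Along a minimizing sequence, $E|T_Q|$ is therefore bounded. So is $E|Q_j(U_j)|$, which is at most $E|T_Q|$ by Jensen's inequality. By Helly's theorem a subsequence converges pointwise on $(-1,1)$. The limit is integrable by Fatou's lemma and belongs to $\mathcal C$ by Theorem 3. Fatou's lemma applied to (15) shows that it minimizes $L$ on $\mathcal C$.

Let $Q$ be this minimizer. With the other coordinates fixed, $L$ is a constant plus

$$\frac12\int_{-1}^1\bigl(E|Q_j(t)+R_j^Q|-\lambda_jt\,Q_j(t)\bigr)\,dt .$$

For each $t$ the integrand has a unique minimum, at the value $(H_j^Q)^{-1}(\lambda_jt)$. This choice gives the $j$th summand the law of $R_j^Q$ conditioned on a central interval. That law is log-concave by Theorem 3, so the choice is available within $\mathcal C$. Hence $Q$ satisfies (14), and $Q=Q^0$ almost everywhere.

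For the last assertion let $Z_j=\Phi^{-1}((1+U_j)/2)$. These are independent standard normal variables with $E[U_jZ_j]=\pi^{-1/2}$. Thus

$$\pi^{-1/2}\sum\lambda_j^2=E\Bigl[\varepsilon\sum\lambda_jZ_j\Bigr]\le E\Bigl|\sum\lambda_jZ_j\Bigr|=\Bigl(\frac2\pi\sum\lambda_j^2\Bigr)^{1/2}.\qquad\square$$

We next replace the extremal summands by normal ones, one at a time. Latała and Oleszkiewicz [16] compared sums in the presence of a symmetric unimodal remainder in a similar way. The use of crossing points goes back at least to Karlin and Novikoff [15]; see also [7].

Write $X\prec Y$ if $E\cosh X=E\cosh Y<\infty$ and

$$E\cosh\bigl((|X|-t)_+\bigr)\le E\cosh\bigl((|Y|-t)_+\bigr)\qquad\text{for all }t>0 .$$

This relation is transitive. If $W$ is independent of $X$ and $Y$ and has an even log-concave density, then (9) and the decomposition into boxcars show that

$$X\prec Y\quad\Longrightarrow\quad Ee^{-|X+W|}\le Ee^{-|Y+W|}.\tag{16}$$

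**LEMMA 8.** *Suppose that $E\cosh X=E\cosh Y<\infty$, and put $D(x)=P(|Y|>x)-P(|X|>x)$ for $x\geq 0$. Each of the following conditions implies $X\prec Y$.*

(i) *For some $0\le x_1<x_2<\infty$, we have $D\le0$ on $[x_1,x_2]$ and $D\ge0$ elsewhere, and either $x_1=0$ or $Ee^{-|X|}\le Ee^{-|Y|}$.*

(ii) *The variables $|X|$ and $|Y|$ have densities, and the set where the first exceeds the second is an interval.*

PROOF. The equality of the hyperbolic moments says that $\int_0^\infty D(x)\sinh x\,dx=0$.

Assume (i) and fix $t>0$. We have $\sinh((x-t)_+)=\chi(\tanh x)\cosh x$, where $\chi(\tau)=(\tau\cosh t-\sinh t)_+$ is convex and $\chi(0)=0$. Let $c_0+c_1\tau$ be the secant of $\chi$ at $\tanh x_1$ and $\tanh x_2$. Then $c_0\le0$, and $c_0=0$ if $x_1=0$. The difference between $\chi$ and its secant has the same sign pattern as $D$. Hence

$$\int_0^\infty D(x)\sinh\bigl((x-t)_+\bigr)\,dx\ge\int_0^\infty D(x)(c_0\cosh x+c_1\sinh x)\,dx=c_0\bigl(Ee^{-|X|}-Ee^{-|Y|}\bigr)\ge0 .$$

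The left side equals $E\cosh((|Y|-t)_+)-E\cosh((|X|-t)_+)$.

Under (ii), $D$ is successively nonincreasing, increasing and nonincreasing, and $D(0)=D(\infty)=0$. Either $D\equiv0$, or $D$ takes both signs and (i) holds with $x_1=0$. $\square$

In the next two lemmas $Z$ is standard normal, and $\sigma>0$ is defined by $e^{\sigma^2/2}=E\cosh X$.

**LEMMA 9.** *Let $R$ have an even log-concave density, and suppose that $0<\lambda=P(|R|\le a_0)\le1/\sqrt2$. If $X$ has the conditional law of $R$ given $|R|\le a_0$, then $X\prec\sigma Z$.*

PROOF. Let $V$ have density $ce^{-5x/4}$ on $[0,1]$. Direct integration gives

$$c<1.752,\qquad EV>0.398,\qquad EV^2<0.236,\qquad EV^4<0.126 .$$

Put $\gamma=-\ln(1-\lambda)$, so that $\gamma<5/4$. Log-concavity of $P(|R|>x)$ gives, for $0\le x\le a_0$,

$$P(|X|\le x)\le\frac{1-e^{-\gamma x/a_0}}{1-e^{-\gamma}}\le P(a_0V\le x).$$

Hence $E\cosh(aV)=E\cosh X$ for some $a\ge a_0$. The density of $|X|$ is log-concave on $[0,a_0]$, and that of $aV$ is log-affine on $[0,a]$. Lemma 8(ii) gives $X\prec aV$.

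It remains to prove $aV\prec\sigma Z$. The logarithm of the ratio of the densities of $aV$ and $\sigma|Z|$ is strictly convex on $[0,a]$, with negative slope at $0$. So $D(x)=P(\sigma|Z|>x)-P(aV>x)$ increases, decreases and increases on $[0,a]$, where some stages may be absent. Also $D(0)=0$ and $D>0$ on $[a,\infty)$. Since $\int D(x)\sinh x\,dx=0$, the set $\{D<0\}$ is a nonempty bounded interval $(x_1,x_2)$.

If $c/a\le\sqrt{2/\pi}/\sigma$, then $x_1=0$ and Lemma 8(i) applies. Otherwise $\sigma>0.455a$. As $V$ is stochastically smaller than a uniform variable on $[0,1]$,

$$0.1<\frac{\sigma^2}{2a^2}\le\frac1{a^2}\ln\frac{\sinh a}{a}=\frac1{a^2}\sum_{j\ge1}\ln\Bigl(1+\frac{a^2}{\pi^2j^2}\Bigr).$$

The right side decreases in $a$ and is less than $0.098$ at $a=6$. Thus $a<6$. We verify that $Ee^{-aV}\le Ee^{-\sigma|Z|}$ in this range.

Put $s=0.49$. Then $EV^2<s^2$, and for $j\ge2$,

$$EV^{2j}\le EV^4<3s^4\le E(sZ)^{2j},$$

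the last step because $5s^2>1$. So $E\cosh(aV)\le E\cosh(asZ)$, that is, $\sigma\le as$.

Let $D_0(x)=P(s|Z|>x)-P(V>x)$. The Mills ratio bound $Ee^{-t|Z|}>\sqrt{2/\pi}\,t/(1+t^2)$ at $t=2.94$, and the bound $Ee^{-6V}<c/7.25$, give

$$6\int_0^\infty e^{-6x}D_0\,dx=Ee^{-6V}-Ee^{-6s|Z|}<0.242-0.243<0 .$$

Also

$$\int_0^\infty D_0\,dx=s\sqrt{2/\pi}-EV<0.391-0.398<0 .$$

By the argument used for $D$, the set $\{D_0<0\}$ is a nonempty bounded interval $(y_1,y_2)$. The secant $c_0+c_1\tau$ of the concave function $\tau^{a/6}$ at $e^{-6y_1}$ and $e^{-6y_2}$ has $c_0,c_1>0$. Therefore

$$\int_0^\infty e^{-ax}D_0\,dx\le\int_0^\infty(c_0+c_1e^{-6x})D_0\,dx<0 .$$

This says that $Ee^{-aV}<Ee^{-as|Z|}$, and the latter is at most $Ee^{-\sigma|Z|}$. Lemma 8(i) completes the proof. $\square$

Lemma 9 will cover all the tests but one. For that one we use the class of even functions $h$ with $\ln h(\sqrt t)$ concave, which appears in work on Khinchine inequalities (compare [18]).

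**LEMMA 10.** *Let $k$ be a centered normal density. Let $X$ have an even density $f$ that is positive and continuous on $[-a,a]$, is zero elsewhere, and satisfies $\lambda f=k*f$ on $[-a,a]$. Then $X\prec\sigma Z$.*

PROOF. Let $\mathcal H$ be the class of even positive continuous functions $h$ on $[-a,a]$, extended by zero, for which $\ln h(\sqrt t)$ is concave on $[0,a^2]$. By Lemma 8(ii) it suffices to show that $f\in\mathcal H$. For this we may rescale so that $k$ is standard.

Put $Th=I_{[-a,a]}\,(k*h)$. We first show that $T$ preserves $\mathcal H$. For $h\in\mathcal H$ write $k*h=2kM$, where

$$M(x)=\int_0^\infty\cosh(xy)\,h_1(y)\,dy,\qquad h_1(y)=h(y)e^{-y^2/2}.$$

The same transform takes $h_0(y)=ce^{-y^2/(2\theta)}$ to a multiple $M_0$ of $e^{\theta x^2/2}$. Fix $x>0$, and choose $c,\theta>0$ so that $M_0(x)=M(x)$ and $M_0'(x)=M'(x)$.

The function $\Delta(y)=\cosh(xy)(h_1(y)-h_0(y))$ on $(0,\infty)$ is positive exactly on an interval. It is orthogonal to $1$ and to $\tau(y)=y\tanh(xy)$. Moreover, $y^2$ is a convex function of $\tau$, because

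$$\frac{d\tau}{d(y^2)}=\frac12\Bigl(\frac{\tanh(xy)}y+x\operatorname{sech}^2(xy)\Bigr)$$

is positive and decreasing. Subtracting the secant at the ends of the interval gives $\int y^2\Delta(y)\,dy\le0$. This says that $M''(x)\le M_0''(x)$, or

$$(\ln M)''(x)\le\theta=(\ln M)'(x)/x .$$

Since $x$ was arbitrary, $\ln M(\sqrt t)$ is concave, and so $Th\in\mathcal H$.

On $L^2[-a,a]$ the operator $T$ is compact, self-adjoint and positive semidefinite, with a strictly positive kernel. By Jentzsch's theorem its largest eigenvalue is simple and has a positive eigenfunction. The eigenfunction $f$ is not orthogonal to that one, so the two are proportional. Hence $\lambda^{-j}T^j1$ converges in $L^2$ to a positive multiple of $f$. One more application of $T$ shows that the convergence is uniform. Since $1\in\mathcal H$, we obtain $f\in\mathcal H$. $\square$

PROOF OF THEOREM 4. We first prove (11). Take a maximizer as in Lemma 6. Let $N\sim N(0,2v)$, and let $X_i$ and $X_i'$ have density $f_i$, all these variables being independent. Write $\rho_i=e^{-\sigma_i^2/2}$. Then $E\cosh X_i=e^{\sigma_i^2/2}$, and Lemma 1 gives $\sigma_i^2\ge\delta(A_i)/4$. By symmetry, the maximum equals

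$$\exp\Bigl(-v-\sum\sigma_i^2\Bigr)\,E\exp\Bigl(-\Bigl|N+\sum(X_i+X_i')\Bigr|\Bigr).\tag{17}$$

By (12), the $2n$ variables $X_i,X_i'$ satisfy the hypothesis of Lemma 7, with each $\lambda_i$ occurring twice. They are therefore log-concave, and $\sum_{i=1}^n\lambda_i^2\le1$.

If $n=1$, Lemma 10 gives $X_1\prec\sigma_1Z$. Two applications of (16) bound (17) by $G(v+\sigma_1^2)$. This proves (11) for $n=1$, for every $v>0$ and every $m_1\in\mathcal M_1$.

If $n\ge2$, number the tests so that $\lambda_1$ is the largest of the $\lambda_i$. For $i\ge2$ we have $\lambda_i\le1/\sqrt2$, so Theorem 3 and Lemma 9 give $X_i\prec\sigma_iZ$. Replace the variables $X_i,X_i'$, $i\ge2$, one at a time by independent $N(0,\sigma_i^2)$ variables. At each step the sum of the other terms has an even log-concave density, so (16) applies. Thus (17) is at most

$$\mathcal E(g_{v'}*m_1),\qquad v'=v+\sum_{i\ge2}\sigma_i^2 .$$

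By the case $n=1$, this is at most $G(v'+\delta(A_1)/4)$. Since $G$ decreases, (11) follows.

Now take the measures of the given tests. We may discard those with $A_i=1/2$, for which $p_i=q_i$. Letting $v\to0$ in (11) gives $G(d^2/4)\le G(\frac14\sum\delta(A_i))$, which is the first inequality. The second is Lemma 2.

For sharpness, take $n$ logistic tests with parameter $a$ and area $A_0$. If $T$ is a sum of $2n$ independent uniform variables on $[-a,a]$, then

$$G(d^2/4)=e^{-n\delta(A_0)/4}\,Ee^{-|T|}.\tag{18}$$

We have $G(v)\le e^{-v}$ by (8), and $Ee^{-|T|}\ge e^{-a\sqrt{2n/3}}$ by Jensen's inequality. Hence $d^2\le n\delta(A_0)+4a\sqrt{2n/3}$, which proves (a).

For (b), choose $a$ depending on $n$ so that $d_i^2=c/n$. As $a\to0$ we have $u(a)\sim2a/3$, $2A_0-1\sim d_i/\sqrt\pi$ and $\delta(A_0)\sim4a^2/3$. So $na^2/3\to v:=3c/(4\pi)$. By the central limit theorem $T$ converges in law to $N(0,2v)$, and the right side of (18) tends to $G(v)$. Thus $d^2\to3c/\pi$. $\square$

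## 4. Dilations by 2 and 3—lower bounds for Poisson tests.

In a *Poisson test* one observes a Poisson process whose intensity with respect to a measure $\nu$ is either $r_0$ or $r_1$, both integrable. A finite array of independent Poisson pixel counts is a special case. At *exposure* $s>0$ the intensities are $sr_0$ and $sr_1$. We write $d(s)$ for the detectability at exposure $s$, and put

$$B=\int(\sqrt{r_1}-\sqrt{r_0})^2\,d\nu .$$

**THEOREM 11.** *For every Poisson test, $d(s)^2/s$ is nondecreasing in $s$ and tends to $4B$ as $s\to\infty$. If each of $n$ independent tests is Poisson or Gaussian, then*

$$d^2\ge\sum_{i=1}^nd_i^2 .$$

*The constant $1$ on the right cannot be increased, even for two Poisson tests.*

The proof rests on the following lemma. It would be immediate for a nondecreasing $\eta$, but we shall only have monotonicity under integer dilations.

**LEMMA 12.** *Let $\eta$ be bounded and measurable on $(0,\infty)$, with $\eta(2y)\ge\eta(y)$ and $\eta(3y)\ge\eta(y)$ for all $y$. Then*

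$$\int_0^\infty(1-2y^2)e^{-y^2}\eta(y)\,dy\le0 .$$

PROOF. Put $y=2^t$, $W(t)=y(1-2y^2)e^{-y^2}$ and $\alpha=\log_23$. We must show that $\int W(t)\eta(2^t)\,dt\le0$.

The periodic function $\Omega(t)=\sum_{j\in\mathbb Z}W(t+j)$ is continuous. With $\tau_k=2\pi k/\ln2$, its Fourier coefficients are

$$c_k=\frac1{\ln2}\int_0^\infty(1-2y^2)e^{-y^2}y^{-i\tau_k}\,dy=\frac{i\tau_k}{2\ln2}\,\Gamma\Bigl(\frac{1-i\tau_k}2\Bigr).$$

Thus $c_0=0$. The identity $|\Gamma(\frac12+ix)|^2=\pi/\cosh(\pi x)$ gives

$$|c_k|\le\frac{\pi\sqrt{2\pi}}{(\ln2)^2}\,|k|\,e^{-\pi^2|k|/(2\ln2)}\le17\,|k|\,1200^{-|k|}.$$

For $k\ge1$, the integer $3^k$ differs by at least $1$ from every power of $2$. The distance from $k\alpha$ to the integers is therefore at least $\log_2(1+3^{-k})\ge3^{-k}$. It follows that $|1-e^{-2\pi ik\alpha}|\ge4\cdot3^{-|k|}$ for $k\neq0$. Define the real periodic function

$$h(t)=\frac1{40}+\sum_{k\ne0}\frac{c_k\,e^{2\pi ikt}}{1-e^{-2\pi ik\alpha}} .$$

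The sum is bounded in absolute value by $\frac{17}2\sum_{k\ge1}k\,400^{-k}<\frac1{40}$. Hence

$$0\le h\le\tfrac1{20},\qquad h(t)-h(t-\alpha)=\Omega(t).$$

Let $H$ equal $h$ on the interval $\{t:\ 0.1\le2^t<0.2\}$, which has length $1$, and let $H$ vanish elsewhere. Put

$$W_1(t)=W(t)-H(t)+H(t-\alpha).$$

On that interval $W>0.08$, and $H(t-\alpha)$ vanishes unless $0.3\le2^t<0.6$. So $W_1\ge0$ where $2^t\le1/\sqrt2$, and $W_1\le0$ elsewhere. Moreover,

$$\sum_jW_1(t+j)=\Omega(t)-h(t)+h(t-\alpha)=0 .$$

Since $\eta(2^{t+j})$ is nondecreasing in $j$, we conclude that $\sum_jW_1(t+j)\eta(2^{t+j})\le0$. Integration over $0\le t<1$ gives $\int W_1(t)\eta(2^t)\,dt\le0$. Finally,

$$\int\bigl(W(t)-W_1(t)\bigr)\eta(2^t)\,dt=\int H(t)\bigl(\eta(2^t)-\eta(3\cdot2^t)\bigr)\,dt\le0.\qquad\square$$

Two devices in the next proof are borrowed. Level sets of a characteristic function are compared in the manner of Halász [11], and Hölder's inequality is applied on the Fourier side as in Haagerup [10] and Ball [1].

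PROOF OF THEOREM 11. Consider a Poisson test, and put $\theta=\frac12\ln(r_1/r_0)$ on $\{r_0r_1>0\}$. Summing over the number of observed points shows that its measure at exposure $s$ satisfies

$$|\hat m(\xi)|^2=e^{-s(B+\psi(\xi))},\qquad\psi(\xi)=2\int\sqrt{r_0r_1}\,\bigl(1-\cos(\xi\theta)\bigr)\,d\nu .$$

The inequalities $2(1-\cos x)\le x^2\le2(\cosh x-1)$ and $1-\cos jx\le j^2(1-\cos x)$ give

$$0\le\psi(\xi)\le B\xi^2,\qquad\psi(j\xi)\le j^2\psi(\xi)\quad(j=2,3).\tag{19}$$

A Gaussian test has the same form, with $\psi(\xi)=B\xi^2$. We use only (19), and we may assume that $B>0$. By (7),

$$F(s):=G\bigl(d(s)^2/4\bigr)=\int e^{-s(B+\psi)}\,d\omega .$$

By (8) and (19), $G(sB)\le F(s)\le e^{-sB}$. Since $\ln G(v)\sim-v$ as $v\to\infty$, it follows that $d(s)^2/s\to4B$.

For $y>0$ put

$$D_y=\{\xi>0:\ \psi(\xi)<y^2<B\xi^2\},\qquad\eta(y)=y\,\omega(D_y).$$

The function $\eta$ is bounded, because $D_y\subset(y/\sqrt B,\infty)$. For $j=2,3$, (19) gives $jD_y\subset D_{jy}$. Also $\omega(jD)\ge\omega(D)/j$ for every Borel set $D$, because $j/(1+j^2\xi^2)\ge1/(j(1+\xi^2))$. Hence $\eta(jy)\ge\eta(y)$.

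By Fubini's theorem,

$$R(s):=\frac{e^{sB}}{\sqrt s}\bigl(F(s)-G(sB)\bigr)=\frac1{\sqrt s}\int\bigl(e^{-s\psi(\xi)}-e^{-sB\xi^2}\bigr)\,d\omega(\xi)=2\sqrt s\int_0^\infty e^{-sy^2}\eta(y)\,dy .$$

Lemma 12, applied to $\eta(y/\sqrt s)$, shows that

$$R'(s)=\frac1{\sqrt s}\int_0^\infty(1-2sy^2)e^{-sy^2}\eta(y)\,dy\le0 .$$

Put $c=d(1)^2/4$, so that $F(1)=G(c)$ and $0<c\le B$. For $s\ge1$, (8) gives

$$R(s)\le R(1)=\int_c^B\frac{e^{B-t}}{\sqrt{\pi t}}\,dt\le\int_c^B\frac{e^{s(B-t)}}{\sqrt{\pi t}}\,dt=\frac{e^{sB}}{\sqrt s}\bigl(G(sc)-G(sB)\bigr).$$

Therefore

$$F(s)\le G(sc),\qquad s\ge1,\tag{20}$$

that is, $d(s)^2\ge s\,d(1)^2$. Any exposure may serve as the unit, so $d(s)^2/s$ is nondecreasing.

Now consider $n$ independent tests, discarding those with $d_i=0$. Let $F_i$ be the function $F$ of the $i$th test. Put $c_i=d_i^2/4$ and $s_i=(c_1+\cdots+c_n)/c_i$, so that $s_i\ge1$ and $\sum1/s_i=1$. By (7), Hölder's inequality and (20),

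$$G(d^2/4)=\int\prod_i|\hat m_i|^2\,d\omega\le\prod_iF_i(s_i)^{1/s_i}\le G(c_1+\cdots+c_n).$$

Hence $d^2\ge\sum d_i^2$.

Finally, two independent copies of a Poisson test at exposure $s$ have combined detectability $d(2s)$. If $B>0$, then $d(2s)^2/(2d(s)^2)\to1$ as $s\to\infty$, so the constant cannot be increased. $\square$
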